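# A THINNING FRAMEWORK FOR CONTEXTUAL STOCHASTIC OPTIMIZATION: HOW MANY UNCONFOUNDED RECORDS A PROXY MATRIX IS WORTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When confounders are hidden, decision-makers often estimate them from a matrix of proxy features and pass the estimates to an optimization method. We determine how much unconfounded data such a matrix contains. Consider $n$ units, each with about $k$ observed, conditionally independent exponential family proxies. The loadings are unknown but well conditioned, entries are missing completely at random, and every row and column is observed polynomially often. Suppose that confounders, decisions and outcomes have a compactly supported density in fixed dimension $D$ that is $\beta$-smooth on the logarithmic scale. We prove that, up to a factor $n^{o(1)}$, exactly

$$\min\left\{n,\;\; k^{\beta},\;\; k^{2}(nk)^{2(\beta-2)_+/(D+2)}\right\}$$

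records can be produced whose joint law is close in total variation to that of a sample with the true confounders, written in smoothly changed coordinates. A polynomial-time method attains this number by scoring the proxies and deleting a vanishing fraction of the rows. Guarantees for downstream methods under observed confounders then carry over. For every $\beta>2$, almost all rows can be kept with polynomially fewer than $\sqrt n$ proxies per unit.

## 1 INTRODUCTION

A retailer who learns prices from past sales must allow for the fact that past prices responded to conditions, such as product quality, that also moved demand. If these *confounders* were recorded, many data-driven methods would apply, including the weighted sample average approximation (wSAA) of Bertsimas & Kallus (2020). Usually the records contain only *proxy features*, which are noisy, incomplete and of mixed types.

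Kallus et al. (2018) proposed recovering confounders by exponential family matrix completion (Gunasekar et al., 2014) and proved consistency for linear regression. The paper that motivates ours (Anonymous, n.d.) combines this step with wSAA. It bounds the regret for nearest-neighbor weights, reports its best empirical results with random forests, and suggests that other decision methods could be used as well. Behind this program is a question that concerns no particular method: *how large a dataset with observed confounders can a proxy matrix replace?*

The literature on estimated confounders treats one downstream estimator at a time. In linear regression, estimated factors can be treated as observed when $k\gg\sqrt n$ (Bai & Ng, 2006), and plug-in inference is generally biased otherwise (Battaglia et al., 2024). Feng (2020), Agarwal & Singh (2021) and Adams & Hansen (2024) analyze particular causal estimators. Bias corrections reduce the number of measurements needed for a given parameter (Dhaene & Jochmans, 2015; Bonhomme et al., 2024). Plausible values (Mislevy, 1991) aim at a reusable dataset but rely on a fitted model of the latent variable. Opocher (2026) studies the trade-off between measurement quality and sample size in policy learning.

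A guarantee for all methods at once requires simulating one experiment from another (Le Cam, 1964). Lou et al. (2024) give efficient single-observation reductions between specified noise models by rejection sampling. Axelrod et al. (2020) ask how many samples can be simulated from a given number of clean ones. Liang (2025) constructs maps, defined through the population score, that remove small additive noise from a distribution to higher order. To our knowledge, none of these works determines how many clean observations can be simulated from a finite noisy sample. Our contributions, under Assumptions 1–3 below, are as follows:

- We find the exact exponent of the number of unconfounded records that a proxy matrix can simulate. It has three regimes. The third comes from the scarcity of close pairs of records, and its converse applies to every algorithm.
- We attain the exponent in polynomial time with unknown loadings, mixed data types and missing entries. The output is an ordinary unweighted dataset, so regret bounds for observed confounders transfer to it.
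- When $\beta\le2$ or $\beta\ge D/2$, we show that $N$ unconfounded records cost $N^{1+1/\beta+o(1)}$ proxy measurements, and that adaptive measurement cannot lower this exponent.

## 2 CONTEXTUAL OPTIMIZATION MODEL AND ORACLE RECORDS

### 2.1 The full-information model

A decision-maker (DM) chooses $q$ to maximize a utility $\pi(q;y(q))$. The historical decision is independent of the potential outcomes $y(q)$ given confounders $x\in\mathbb R^m$. The benchmark is

$$[\text{FI-model}]\qquad \max_q\ \bar\pi(x,q),\qquad \bar\pi(x,q)=\mathbb E[\pi(q;y(q))\mid x],$$

and the regret of $q$ is $\mathcal R(x,q)=\sup_{q'}\bar\pi(x,q')-\bar\pi(x,q)$.

We write a historical *record* as $(x,s,\ell)$. The vector $s\in\mathbb R^{D-m}$ holds the continuous coordinates of the decision, the outcome and any exactly observed covariates. The label $\ell$ holds their discrete coordinates and ranges over a fixed finite set with at least two elements. The dimensions $1\le m\le D$ and the smoothness $\beta>0$ are fixed, and $L$ is a sufficiently large constant. The Hölder norm $C^\beta$ controls derivatives up to order $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of the highest ones.

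**Assumption 1 (Smooth Records)** *The $n$ records are i.i.d. Their density $f(x,s,\ell)$ vanishes when $|(x,s)|>1$. For every $\ell$ and $0<a\le1/e$,*
$$\|\log(f(\cdot,\ell)+a)\|_{C^\beta}\le L\,(\log(1/a))^{L}.$$

For example, let $f_0$ be a standard bump density, built from $e^{-1/t}$ and constant near the origin. It satisfies $|\partial^\alpha f_0|\le C_\alpha f_0(1+|\log f_0|)^{2|\alpha|}$. By the chain rule, Assumption 1 holds for all densities $f_0e^{\psi}$ with $\|\psi\|_{C^\beta}$ bounded. Densities that jump at the edge of their support are excluded.

### 2.2 Simulating oracle records

Latent confounders have no preferred coordinates. Replacing $x$ by an injective function $\varphi(x)$ preserves both unconfoundedness and the FI-model. Let $B_2$ be the ball of radius 2 in $\mathbb R^m$. Let $\Phi$ be the set of smooth maps $\varphi:B_2\to\mathbb R^m$ with

$$|\varphi(x)-\varphi(x')|\ge|x-x'|/C_0,\qquad \|\varphi\|_{C^j}\le C_j\quad(j\ge1).$$

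Here $C_0,C_1,\dots$ are any fixed constants at least as large as those produced in Lemma 1. An *oracle record* is $(\varphi(x),s,\ell)$, and $\mathbb P_\varphi$ denotes its law.

**Definition 1** *Consider a randomized algorithm that maps the observed data to $N$ records. Its error is the total variation distance from the law of its output to the set of mixtures of $\mathbb P_\varphi^{\otimes N}$ over $\varphi\in\Phi$. The algorithm simulates $N$ oracle records if its error tends to zero uniformly over Assumptions 1–3.*

The distance concerns the joint law of all $N$ records. No estimator, test or optimization routine can then behave noticeably differently on the output and on oracle data.

## 3 PROXY MATRIX THINNING FRAMEWORK

### 3.1 Structure of the proxy matrix

For each unit, the DM observes $(s,\ell)$ and some of the proxies $z_1,\dots,z_b$.

**Assumption 2 (Proxy Generation)** *Given the record, the proxies are independent, and $z_j$ follows a natural exponential family with log-partition function $G_j$ and parameter $v_j^\top x$. The $G_j$ are known and come from a fixed finite list that includes the unit-variance Gaussian. Each is finite, with $G_j''>0$, on an open interval containing $[-2L,2L]$. The unknown loadings satisfy $|v_j|\le L$ and $b^{-1}\sum_jv_jv_j^\top\succeq L^{-1}I$.*

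**Assumption 3 (Uniform Observations)** *Each entry is observed independently with known probability $\rho\in(0,1]$. For fixed $\kappa,\kappa_0>0$, we have $k:=\rho b=n^{\kappa+o(1)}$ and $\rho n\ge n^{\kappa_0}$.*

The set $\Omega$ of observed entries thus has size about $nk$. Fix a small $\varepsilon>0$ and put

$$M=n^\varepsilon,\quad \sigma=k^{-1/2},\quad \tau=M\sigma,\quad \tau'=M^{D+3}\tau,\quad h=M^{-1},\quad \eta=M^{-2},$$

$$n_0=\lceil n/M^2\rceil,\qquad J=\lceil(11+\kappa(D+2\beta+2))/\varepsilon\rceil .$$

Set aside $n_0$ *training* rows, $n_0$ *pilot* rows and $\lceil n/M\rceil$ *reserve* rows. The others are *main* rows.

Let $H$ be a smooth symmetric probability density on $\mathbb R^m$. Let $K$ be a smooth kernel on $\mathbb R^D$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Both are supported in the unit ball. Write $H_\tau=\tau^{-m}H(\cdot/\tau)$ and $K_a=a^{-D}K(\cdot/a)$. Convolution with $H_\tau$ acts on the first $m$ coordinates.

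### 3.2 The three-step procedure

***Step 1. Scoring the proxies.*** On the training rows, minimize

$$\sum_{(i,j)\in\Omega}\big(G_j(A_{ij})-z_{ij}A_{ij}\big)\quad\text{over }A_{ij}=\langle a_i,c_j\rangle,\ \ |a_i|\le1,\ |c_j|\le L, \tag{1}$$

to additive accuracy one. The vectors may have any dimension, which makes (1) a convex max-norm program (cf. Cai & Zhou, 2013). Form the $b\times m$ matrix of top right singular vectors of the solution and multiply it by $\sqrt b$. Project each row onto the ball of radius $L^{3/2}$, and call the results $U_j$.

Assign the columns independently and uniformly to blocks $\mathcal B_0,\dots,\mathcal B_{J+1}$. For every non-training unit, compute the scores

$$w^l=\frac{J+2}{k}\sum_{j\in\mathcal B_l\text{ observed}}U_jz_j .$$

These are diversified projections in the sense of Fan & Liao (2022). Set $\varphi(x)=\mathbb E[w^0\mid x]$ and $\theta=\varphi(x)$. The unit's *candidate record* is $(w^0+\tau\xi,s,\ell)$, where $\xi\sim H$ is independent noise.

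If $\beta\le2$, output the first $N$ main candidates and stop. Otherwise perform Steps 2 and 3 separately for each label. All counts and sums below include only units with that label.

***Step 2. Local calibration.*** For a location $u=(w,s)$, let $t(u)$ be the number of pilot candidates in the ball $B(u,h)$, divided by $n_0\operatorname{vol}B(u,h)$. Call $u$ *active* if $t(u)\ge M^{D+4}/n$.

At an active location, let $e(\cdot)$ be the vector of monomials of degree at most $J$ in $(\cdot-w)/h$. For $l=1,\dots,J$, find the polynomial map $P_l:\mathbb R^m\to\mathbb R^m$ of degree at most $J$ that solves

$$\sum_{i\text{ pilot}}\mathbb 1\{(w_i^{J+1},s_i)\in B(u,h)\}\;e(w_i^{J+1})\,\big(w_i^0-P_l(w_i^l)\big)^\top=0. \tag{2}$$

Use the identity map if the system is singular. This instrumental regression makes $P_1(w^1),\dots,P_J(w^J)$ conditionally independent, nearly unbiased measurements of $\theta$. Using replicate measurements to correct polynomial moments is a classical idea (Hausman et al., 1991).

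***Step 3. Thinning.*** Let $f$ now denote the density of $(\theta,s)$ and $g$ that of a candidate. We want to keep a candidate at $u$ with probability proportional to $f(u)/g(u)$. Estimating this ratio to the required accuracy is not necessary. A bounded and nearly unbiased estimate suffices, provided that different candidates receive independent estimates. This is the principle behind Bernoulli factories (Keane & O'Brien, 1994; Łatuszyński et al., 2011).

At an active $u$, round $t=t(u)$ down to a power of two $\bar t$, called its *level*. Set

$$R=\max\{\tau',(M^2/(n\bar t))^{1/D}\},\qquad r=(\tau')^{\frac2{D+2}}R^{\frac D{D+2}},\qquad \lambda=1/(\bar tR^D).$$

A *batch* is a Poisson$(\lambda)$ number of reserve units. For a unit in a batch, with scores $w^l$ and coordinates $s'$, put $o=(w^0,s')$. For $a\in\{r,R\}$, put $\Psi(z)=K_a(u-(z,s'))$ and

$$\Delta_a=\Psi(w^0)-(H_\tau*K_a)(u-o)-\sum_{\nu=2}^J\frac{\nu-1}{\nu!}\nabla^\nu\Psi(w^0)\big[P_1(w^1)-w^0,\dots,P_\nu(w^\nu)-w^0\big].$$

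Define

$$\hat d_a=\frac1\lambda\sum_{\text{batch}}\Delta_a,\qquad \hat g_a=\frac1\lambda\sum_{\text{batch}}(H_\tau*K_a)(u-o),\qquad \hat I=\frac1t\sum_{j=0}^J\prod_{i=1}^j\Big(1-\frac{\hat g_R^{(i)}}t\Big),$$

$$S=\hat I\,\big[\hat d_r+\hat d_R\,(1-\hat g_r\hat I')\big]. \tag{3}$$

Here $\hat I'$ is a second copy of $\hat I$, and every occurrence of $\hat d$ or $\hat g$ uses its own batch, for a total of $2J+3$. The statistic $S$ estimates $(f-g)/g$. As with higher-order influence functions (Robins et al., 2008), its bandwidth $r$ can lie below the spacing of the data. Let $\bar S$ be $S$ clipped to $[-\eta/2,\eta/2]$, with $\bar S=0$ at inactive locations.

*Examine* each main candidate independently with probability $\eta$. Delete an examined candidate with probability

$$\tfrac12-(1-\eta/2)\,\bar S/\eta .$$

Output the first $N$ survivors.

Batches are shared as follows. A *bank* is a set of $2J+3$ batches for one level and label. Each examined active candidate uses the first such bank not already used by a candidate within distance $4R$, opening a new one when necessary. If the reserve runs out or fewer than $N$ candidates survive, the output is arbitrary.

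## 4 THEORETICAL GUARANTEE

Define

$$\gamma_0=\min\Big\{\beta\kappa,\ \ 2\kappa+\frac{2(1+\kappa)(\beta-2)_+}{D+2}\Big\},\qquad \gamma^*=\min\{1,\gamma_0\}.$$

**Theorem 1 (Achievable Number of Oracle Records)** *Suppose Assumptions 1–3 hold. For every $\gamma<\gamma^*$ and all sufficiently small $\varepsilon$, the procedure runs in polynomial time and simulates $N=\lfloor n^\gamma\rfloor$ oracle records. If $\gamma_0>1$, it simulates $N=\lfloor n-2n^{1-\varepsilon}\rfloor$. In both cases the error is $O(n^{-c})$ for some $c>0$.*

**Theorem 2 (Converse)** *Under Assumptions 1–3, for every $\gamma>\gamma^*$, every algorithm that outputs $\lfloor n^\gamma\rfloor$ records has worst-case error at least $1/2-o(1)$. This holds even with Gaussian proxies and known loadings.*

The three terms in $\gamma^*$ have different sources. The first is the number of units. The second reflects that features of the density finer than $k^{-1/2}$ are erased by the proxy noise.

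For the third, undoing the noise at scale $r$ requires acting on a fraction $1/(kr^2)$ of the records. Only a fraction $nr^D$ have a neighbor within distance $r$ to guide that action. Correction therefore stops at $r=(nk)^{-1/(D+2)}$. The remaining density error $r^{\beta-2}/k$ becomes detectable after $k^2r^{-2(\beta-2)}$ records.

Solving $\gamma_0=1$ gives the following consequence.

**Corollary 1 (Keeping Almost All Rows)** *Under Assumptions 1–3, let*
$$\kappa^*=\frac1\beta+\frac{(\beta-2)_+(D-2\beta)_+}{2\beta(D+\beta)}.$$
*If $\kappa>\kappa^*$, then $(1-o(1))n$ oracle records can be simulated. If $\kappa<\kappa^*$, then for some $c>0$ not even $n^{1-c}$ can be. Moreover, $\kappa^*<1/2$ whenever $\beta>2$.*

By Theorem 1, any probability guarantee for an estimate, confidence interval or population-level decision that holds uniformly over $\Phi$ transfers with an $o(1)$ loss. A decision for a new unit incurs one further error, because that unit is also seen only through proxies.

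**Theorem 3 (Regret of an Arbitrary Decision Method)** *In the setting of Theorem 1, let $\bar\pi(\cdot,q)$ be $L_\pi$-Lipschitz for all $q$. Suppose that for every $\varphi\in\Phi$, a method given $N$ oracle records and the exact context $\varphi(x)$ of a new random unit has regret at most $\xi_N$ with probability at least $1-\alpha$. Give it instead the thinned records and the new unit's candidate context. Then its decision $\hat q$ satisfies*
$$\mathcal R(x,\hat q)\le\xi_N+4C_0L_\pi n^\varepsilon k^{-1/2}$$
*with probability at least $1-\alpha-o(1)$.*

No stability or continuity of the method is required. The theorem applies equally to nearest neighbors, random forests and neural networks.

Finally, suppose that the DM controls data collection. With budget $B$, the DM may draw up to $B$ units and reveal up to $B$ proxy entries, each chosen using everything seen so far.

**Theorem 4 (Measurement Budget)** *Under Assumptions 1 and 2, no adaptive scheme simulates $\lfloor B^\gamma\rfloor$ oracle records for $\gamma>\beta/(\beta+1)$. Suppose that $\beta\le2$ or $\beta\ge D/2$, and that $B^{1/(\beta+1)}\le b\le B^{1-c}$ for some $c>0$. Then uniform sampling with $k=B^{1/(\beta+1)}$ attains every $\gamma<\beta/(\beta+1)$.*

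## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates the exponents. It reports values of the formulas, not experiments.

Table 1: Exponents for several values of smoothness and dimension

| $\beta$ | $D$ | $\gamma^*$ at $k=n^{1/10}$ | $\gamma^*$ at $k=n^{1/4}$ | $\kappa^*$ |
|---|---|---|---|---|
| 2 | any | 1/5 | 1/2 | 1/2 |
| 4 | 6 | 2/5 | 1 | 1/4 |
| 4 | 12 | 2/5 | 6/7 | 5/16 |
| 8 | 12 | 4/5 | 1 | 1/8 |

## 6 CONCLUSION

Under Assumptions 1–3, a proxy matrix is worth $n^{\gamma^*+o(1)}$ unconfounded records, and scoring followed by thinning extracts them. This is the number that serves all downstream tasks simultaneously; a single task may need fewer proxies. The results are asymptotic, and the procedure's constants are large. We do not determine the $n^{o(1)}$ factor, or the value of adaptive measurement when $2<\beta<D/2$.

## APPENDIX

## A PROOFS

### A.1 Lemmas for Section 3

We write $a\lesssim a'$, or $a=\tilde O(a')$, if $|a|\le C(\log n)^Ca'$, where $C$ depends only on the fixed constants and $\varepsilon$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/n$. A term is *negligible* if it is $O(n^{-10}\sigma^{2\beta+2})$. Such terms are absorbed in all the bounds below.

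By the choice of $J$, any term $\tilde O(\sigma^{-D}M^{-J})$ is negligible. The variables whose expectations we compute have polynomially bounded second moments. By Cauchy–Schwarz, restricting them to an event that holds w.o.p. changes their means negligibly.

We take $2\varepsilon<\kappa_0$ and $(D+6)\varepsilon<\kappa/2$. At active locations, for large $n$,

$$\tau'\le r\le R\le h,\qquad \lambda\le n/M^2 .$$

For $\varphi\in\Phi$ and $|x|\le1$, the set $\varphi(B_2)$ contains the open ball of radius $1/C_0$ about $\varphi(x)$. Indeed, $\varphi$ is an open map that sends the unit sphere about $x$ outside that ball.

**Lemma 1** *W.o.p. over the training rows and the blocks, $\varphi\in\Phi$ and the following hold for a new unit. Given its record, the errors $\zeta^l=w^l-\theta$ are independent, their laws depend only on $\theta$, $\mathbb E\zeta^0=0$, and $|\zeta^l|\lesssim\sigma$ w.o.p. For any fixed $\alpha$, the function $\mu_{l,\alpha}(\theta)=\mathbb E[(\zeta^l)^\alpha\mid\theta]$ and its derivatives up to any fixed order are $\tilde O(\sigma^{|\alpha|})$ on $\varphi(B_2)$.*

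*Proof.* Let $A^*_{ij}=v_j^\top x_i$, which is feasible in (1). Let $\Delta$ be the computed solution minus $A^*$. Let $E_{ij}=\mathbb 1_\Omega(i,j)(z_{ij}-G_j'(A_{ij}^*))$. Strong convexity gives $c\sum_\Omega\Delta_{ij}^2\le\langle E,\Delta\rangle+1$. Hence

$$c\rho\|\Delta\|_F^2\le\|E\|\,\|\Delta\|_*+c\,\|\mathbb 1_\Omega-\rho\mathbf 1\mathbf 1^\top\|\,\|\Delta\circ\Delta\|_*+1 .$$

The entries of $\Delta$ are inner products of bounded vectors. Taking tensor squares shows the same for its entrywise square $\Delta\circ\Delta$. Both nuclear norms are therefore $O(\sqrt{n_0b})$.

The matrix Bernstein inequality (Tropp, 2012) applies to an $n_0\times b$ matrix with independent centered entries of variance at most $v$ and size at most $a$. It bounds the norm by $C(\sqrt{v(n_0+b)y}+ay)$ with probability at least $1-(n_0+b)e^{-y}$. Our entries have variance $O(\rho)$ and exponential tails. After truncation at $\log^2n$, both operator norms above are $\tilde O(\sqrt{\rho(n_0+b)})$ w.o.p. Thus

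$$\|\Delta\|_F^2/(n_0b)\lesssim\big(1/k+1/(\rho n_0)\big)^{1/2},$$

which is polynomially small.

Since $x$ has a bounded density, $\mathbb Exx^\top\succeq cI$, so $\sigma_m(A^*)\ge c\sqrt{n_0b}$ w.o.p. By Wedin's (1972) theorem, the top $m$ right singular bases of $A^*$ and $A^*+\Delta$ differ, after a rotation, by $O(\|\Delta\|_F/\sigma_m(A^*))$ in Frobenius norm. With $\Sigma=b^{-1}\sum_jv_jv_j^\top$, there is thus an orthogonal $O$ such that

$$b^{-1}\sum_j|U_j-O\Sigma^{-1/2}v_j|^2=o(1).$$

The projection in Step 1 only reduces this error, because $|\Sigma^{-1/2}v_j|\le L^{3/2}$.

Let $\bar\varphi(x)=b^{-1}\sum_jU_jG_j'(v_j^\top x)$. Uniformly on $B_2$,

$$\Sigma^{1/2}O^\top\nabla\bar\varphi(x)=b^{-1}\sum_jG_j''(v_j^\top x)v_jv_j^\top+o(1),$$

and the leading term is uniformly positive definite.

Let $\varphi_l(x)=\mathbb E[w^l\mid x]$. Its average over the block assignment is $\bar\varphi$. Hoeffding's inequality on a polynomially fine grid gives $\|\varphi_l-\bar\varphi\|_{C^j}\lesssim b^{-1/2}\le\sigma$ w.o.p. for each fixed $j$. So $\Sigma^{1/2}O^\top\varphi$ is strongly monotone on the convex set $B_2$, which gives $C_0$. The event $|\mathcal B_0|\le2b/(J+2)$ gives all the $C_j$ at once. These constants do not depend on $\varepsilon$.

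Independence holds because the blocks are disjoint, and the tail bound follows from Bernstein's inequality. A cumulant of $z_j$ times its observation indicator is $O(\rho)$, as are its derivatives in $x$. Hence the cumulants of $\zeta^l$ of order $\nu\ge2$ are $O(k^{1-\nu})=O(\sigma^\nu)$, together with their derivatives. The first cumulant is $\varphi_l-\varphi_0$. Writing moments in terms of cumulants and composing with $\varphi^{-1}$ completes the proof. $\square$

From now on, condition on training rows and blocks satisfying Lemma 1, and suppress the label. As in Step 3, $f$ is the density of $(\theta,s)$ and $g$ that of a candidate. Put $F=f+n^{-2}$ and $d=f-g$. For these functions a subscript $a$ denotes convolution with $K_a$.

Assumption 1 with $a=1/e$ shows that $F$ is bounded. With $a=n^{-2}$ and a change of variables, it gives

$$\|f\|_{C^\beta(B(u,10h))}\lesssim F(u),\qquad F=\big(1+\tilde O(h^{\min(\beta,1)})\big)F(u)\ \text{ on }B(u,10h). \tag{4}$$

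**Lemma 2** *We have $|d|\lesssim\tau^{\min(\beta,2)}F$. If $\beta>2$ and $\tau\le a\le h$, then*
$$|d-d_a|\lesssim\tau^2a^{\beta-2}F,\qquad |g-g_a|\lesssim a^\beta F .$$

*Proof.* We have $g(w,s)=\int f(\theta,s)\,\mathbb E[H_\tau(w-\theta-\zeta^0)\mid\theta]\,d\theta$. Expand $H_\tau$ to order $J$. The linear term vanishes, and the remainder $\tilde O(\tau^{-m}M^{-J-1})$ is negligible. Up to that remainder,

$$g=H_\tau*f+\sum_{2\le|\alpha|\le J}\frac{(-1)^{|\alpha|}}{\alpha!}(\partial^\alpha H_\tau)*(\mu_{0,\alpha}f).$$

So $d$ is a finite linear combination of terms $T*\psi$, where $(T,\psi)$ is $(\delta_0-H_\tau,f)$ or $(\tau^{|\alpha|}\partial^\alpha H_\tau,\tau^{-|\alpha|}\mu_{0,\alpha}f)$.

Each $T$ has bounded total variation, is supported within distance $\tau$ of zero, and annihilates affine functions. Each $\psi$ satisfies the norm bound in (4). Taylor's theorem gives the first claim.

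For $\beta>2$, the vanishing moments of $K$ give $|\nabla^2(\psi-K_a*\psi)|\lesssim a^{\beta-2}F$. Convolving with $T$ gives the second claim. The third follows from $|f-f_a|\lesssim a^\beta F$ and $g=f-d$. $\square$

In the next three lemmas, $\beta>2$.

**Lemma 3** *For each fixed $u=(w,s)$, the following hold w.o.p. over the pilot rows. If $u$ is inactive, then $F(u)\le2M^{D+4}/n$. If $u$ is active, then $t(u)=(1+\tilde O(1/M))F(u)$, $|P_l(z)-z|\lesssim\sigma$ on $B(w,5h)$, and*
$$\sup_{\theta\in B(w,4h)}\big|\mathbb E[P_l(w^l)\mid\theta]-\theta\big|\lesssim\iota:=\frac{\sigma M^{1+D/2}}{\sqrt{nF(u)}}\le\sigma .$$

*Proof.* If $F(u)<M^{D+4}/(4n)$, then Lemma 2, (4) and Bernstein's inequality show that $u$ is inactive w.o.p. Otherwise $n_1:=n_0F(u)h^D\ge M^2/4$, and the same facts give $t(u)=(1+\tilde O(1/M))F(u)$. This proves the statements about $t$ and $F$.

Remain in the second case, where $B(w,5h)\subset\varphi(B_2)$. For a polynomial $P$ of degree at most $J$, define

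$$TP(\theta)=\mathbb E[P(w^l)\mid\theta]=P(\theta)+\sum_{1\le|\alpha|\le J}\mu_{l,\alpha}(\theta)\,\partial^\alpha P(\theta)/\alpha! .$$

Let $\Pi$ take the Taylor polynomial of degree $J$ at $w$. In the basis $(\theta-w)^\alpha$, Lemma 1 gives $\Pi T=I+\tilde O(\sigma)$. Hence $P^*=(\Pi T)^{-1}\mathrm{id}$ equals $\mathrm{id}+\tilde O(\sigma)$ coefficientwise. On $B(w,4h)$, the difference $TP^*-\mathrm{id}$ is $\tilde O(h^{J+1})$ and so is negligible.

In the basis $e$, the matrix of system (2) is

$$\Gamma=\sum_i\mathbb 1\{(w_i^{J+1},s_i)\in B(u,h)\}\,e(w_i^{J+1})e(w_i^l)^\top .$$

W.o.p. it has $O(n_1)$ nonzero terms. Replacing both arguments of $e$ by $\theta_i$ changes it by $\tilde O(n_1\sigma/h)$. The resulting matrix dominates the sum of $e(\theta_i)e(\theta_i)^\top$ over units with $(\theta_i,s_i)\in B(u,h/2)$. Since $f$ is nearly constant on that ball, this sum is at least $cn_1I$ w.o.p. Therefore $\|\Gamma^{-1}\|=O(1/n_1)$.

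Now evaluate the left side of (2) at $P^*$. Its terms are $\tilde O(\sigma)$ w.o.p. Conditioning on the record and $w^{J+1}$ shows that their mean is negligible. Bernstein's inequality bounds their sum by $\tilde O(\sigma\sqrt{n_1})$. Thus $P_l-P^*$ has coefficients $\tilde O(\sigma/\sqrt{n_1})=\tilde O(\iota)$ in the basis $e$. The claims follow because $e$ and $Te$ are $\tilde O(1)$ on the stated balls. $\square$

**Lemma 4** *Let $u$ be active, and condition on pilot rows for which Lemma 3 holds at $u$. Then*
$$\big|\mathbb E\bar S-d(u)/g(u)\big|\lesssim\tau^2r^{\beta-2}+\tau^2R^{2\beta-2}+\sigma\iota/r^2 .$$

*Proof.* All densities are evaluated at $u$. The quantities $t,g,g_r,g_R$ all equal $(1+\tilde O(1/M))F$.

*Clipping.* The summands of $\hat d_a$ and $\hat g_a$ vanish unless $o\in B(u,2a)$, an event of probability $O(Fa^D)$. By the choice of $\lambda$, each batch has $\tilde O(1)$ such units w.o.p. The symmetry of $H$ and Lemma 3 give $|\Delta_a|\lesssim\tau^2a^{-D-2}$ w.o.p. Hence, w.o.p.,

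$$|\hat g_a|\lesssim t(R/a)^D,\qquad|\hat d_a|\lesssim t\,\tau^2R^Da^{-D-2},\qquad|\hat I|,|\hat I'|\lesssim1/t .$$

It follows that $|S|\lesssim\tau^2R^D/r^{D+2}=(\tau/\tau')^2=M^{-2D-6}$. This is far below $\eta$, so $\mathbb E\bar S-\mathbb ES$ is negligible.

*Means of the factors.* We have $\mathbb E\hat g_a=g_a$. Summing the geometric series gives $\mathbb E\hat I=\{1-(1-g_R/t)^{J+1}\}/g_R$, which is $1/g_R$ up to a negligible relative error.

Put $\chi=\theta-w^0$. Expanding both $\Psi(\theta)$ and $\nabla\Psi(\theta)$ about $w^0$ gives

$$\Psi(\theta)-\nabla\Psi(\theta)[\chi]=\Psi(w^0)-\sum_{\nu=2}^J\frac{\nu-1}{\nu!}\nabla^\nu\Psi(w^0)[\chi,\dots,\chi]+O(a^{-D-J-1}|\chi|^{J+1}).$$

The left side has mean $f_a$, because $\chi$ is centered given the record. The remainder has negligible mean.

Given the record and $w^0$, the vectors $P_l(w^l)-w^0$ are independent. Their means are $\chi+\tilde O(\iota)$ when $\theta\in B(w,4h)$, and other values of $\theta$ contribute negligibly. By multilinearity, substituting them for $\chi$ changes the mean of the $\nu$th term by $\tilde O(F\iota\sigma^{\nu-1}a^{-\nu})$. Therefore

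$$\mathbb E\hat d_a=d_a+\tilde O(F\sigma\iota/a^2).$$

*Combination.* The batches are independent, so

$$\mathbb ES=\frac1{g_R}\Big[d_r+d_R\Big(1-\frac{g_r}{g_R}\Big)\Big]+\tilde O(\sigma\iota/r^2).$$

The main term minus $d/g$ equals

$$\frac{d_r-d}{g_R}+\frac{d_R(g-g_r)}{g_R^2}+\frac{g_R-g}{g_R}\Big(\frac{d_R}{g_R}-\frac dg\Big).$$

By Lemma 2, these three terms are $\tilde O(\tau^2r^{\beta-2})$, $\tilde O(\tau^2r^\beta)$ and $\tilde O(R^\beta\cdot\tau^2R^{\beta-2})$. $\square$

**Lemma 5** *With an unlimited reserve and given the pilot rows, the survivors are i.i.d. with density proportional to $p=g\,(1+\mathbb E\bar S)$. W.o.p., at most $n/M$ reserve rows are used and at least $n-2n/M$ candidates survive.*

*Proof.* Condition also on the candidates and on which are examined. This fixes the assignment of banks. The statistic at $u$ uses only reserve units with $o\in B(u,2R)$, and these balls are disjoint for candidates sharing a bank.

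Restrictions of a Poisson process to disjoint sets are independent. So the statistics are independent, and the law of each depends only on its own candidate. A candidate at $u$ thus survives independently with probability $(1-\eta/2)(1+\mathbb E\bar S)$. This proves the first claim.

The main candidates are independent of the pilot rows, so Lemma 3 holds at all of them w.o.p. An active candidate of level $\bar t$ then has $\tilde O(1+\eta n\bar tR^D)$ examined candidates of its label within distance $4R$, w.o.p. This also bounds the number of banks opened at that level. They use

$$\tilde O\big(\lambda(1+\eta n\bar tR^D)\big)=\tilde O(\lambda+\eta n)=\tilde O(n/M^2)$$

rows, and there are $O(\log n)$ levels. Finally, at most $2\eta n$ candidates are examined w.o.p., which gives the count of survivors. $\square$

### A.2 Proof of Theorem 1

In this subsection, the exponent $C$ in $M^C$ depends only on $\beta$ and $D$. Set $p=g$ when $\beta\le2$. We claim that for small $\varepsilon$ and each fixed $u$, w.o.p.,

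$$(p-f)^2/F\lesssim M^Cn^{-\gamma_0}+M^{-2}n^{-1}. \tag{5}$$

If $\beta\le2$, Lemma 2 bounds the left side by $\tilde O(\tau^{2\beta})$, which gives (5). Now let $\beta>2$. At an inactive location, the left side is $\tilde O(\tau^4F)=\tilde O(M^C\sigma^4/n)$.

At an active location, $p-f=g(\mathbb E\bar S-d/g)$. Lemma 4 gives

$$(p-f)^2/F\lesssim F\tau^4r^{2\beta-4}+F\tau^4R^{4\beta-4}+F\sigma^2\iota^2/r^4 .$$

The last term equals $M^{D+2}(\sigma/r)^4/n$, which is at most $M^{-2}/n$. If $(nF)^{-1/D}\le\sigma$, then $r\le R\le M^C\sigma$, and the first two terms are at most $M^C\sigma^{2\beta}$. Otherwise they are at most

$$M^C\sigma^4F\Big[\Big(\frac{\sigma^2}{nF}\Big)^{\frac{2\beta-4}{D+2}}+(nF)^{-\frac{4\beta-4}D}\Big].$$

Each summand is a power of $F$, and $1/n\le F\le O(1)$, so it suffices to check the endpoints. At $F=1/n$ we get $O(M^C\sigma^4/n)$. At constant $F$ we get

$$M^C\sigma^4\Big[(nk)^{-\frac{2\beta-4}{D+2}}+n^{-\frac{4\beta-4}D}\Big].$$

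If $k\le n$, the second summand is at most the first. If $k>n$, it contributes at most $M^Cn^{-2}$. For small $\varepsilon$ we have $M^C(\sigma^4/n+n^{-2})\le M^{-2}/n$, and (5) follows.

Where $f\ge n^{-2}$, we have $(\sqrt p-\sqrt f)^2\le2(p-f)^2/F$. Elsewhere $p$ and $f$ are both $O(n^{-2})$. Always $p\le2g=O(1)$, and $g$ has negligible mass outside a fixed ball. Integrating (5), summing over labels and averaging over the pilot rows gives

$$\mathbb E\|\sqrt p-\sqrt f\|_2^2\lesssim M^Cn^{-\gamma_0}+M^{-2}n^{-1}.$$

Normalizing $p$ at most doubles $\|\sqrt p-\sqrt f\|_2$. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. By Lemma 5, given the training rows and blocks, the law of the output is within

$$\tilde O\Big(\sqrt{NM^Cn^{-\gamma_0}}+M^{-1}\Big) \tag{6}$$

of $\mathbb P_\varphi^{\otimes N}$ for every $N\le n-2n/M$. In both cases of the theorem, (6) is polynomially small once $\varepsilon$ is small. Averaging over the training rows and blocks gives the mixture in Definition 1.

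Since $b=k/\rho$ is polynomial in $n$ and $J$ is constant, the convex program, the linear systems and the sums all take polynomial time. $\square$

### A.3 Proof of Theorem 2

Take unit-variance Gaussian proxies whose loadings cycle through the coordinate vectors. With probability $1-o(1)$, no row has more than $\lceil2k\rceil$ observed entries. Redefine $\sigma=\lceil2k\rceil^{-1/2}$. By sufficiency of the Gaussian sample mean, the data can be generated, up to total variation $o(1)$, from the *blurred records*

$$(x_1+\sigma\xi,\ x_2,\dots,x_m,\ s,\ \ell),\qquad\xi\sim\mathcal N(0,1).$$

It is enough to treat algorithms that see these.

Fix a large constant $Q$ and an $n^{-Q}$-net $\Phi_n\subset\Phi$ in the supremum norm. A bounded subset of $C^j(B_2)$ has an $\epsilon$-net of size $\exp(O(\epsilon^{-m/j}))$ (Kolmogorov & Tikhomirov, 1959). As $j$ is arbitrary, we can take $\log|\Phi_n|=n^{o(1)}$.

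*Decoding* a dataset with $\varphi'\in\Phi_n$ means applying $\varphi'^{-1}$ to its contexts and ignoring those outside $\varphi'(B_2)$. For oracle data under any $\varphi\in\Phi$, some decoding recovers every $x_i$ to within $C_0n^{-Q}$.

Let $f_0$ be the bump density of Section 2.1 and $N=\lfloor n^\gamma\rfloor$.

***Case 1: $\gamma>1$ or $\gamma>\beta\kappa$.*** Use two labels $\ell=\pm1$, and compare

$$f^{(0)}=f_0/2,\qquad f^{(1)}=f_0\,\{1+\ell a\cos(\omega x_1)\}/2,\qquad a=n^\varepsilon N^{-1/2}.$$

If $\gamma>1$, take $\omega=0$. Then $na^2\to0$ for small $\varepsilon$, so even the exact samples are indistinguishable.

If $\gamma>\beta\kappa$, take $\omega=n^\varepsilon/\sigma$. Then $a\omega^\beta\le1$ for small $\varepsilon$, so Assumption 1 holds. Integrating by parts $j$ times in $x_1$ bounds the $L^1$ distance between the blurred densities by $O((\sigma\omega)^{-j})$, for every $j$. The two data laws are again at distance $o(1)$.

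Consider the event that some decoding satisfies $\sum_i\ell_i\cos(\omega x_{i1})\ge Na/4$. For oracle data from $f^{(1)}$, the sum at the true $x_i$ has mean at least $(1/2-o(1))Na$ and variance at most $N$. The event therefore has probability $1-o(1)$.

Under $f^{(0)}$, the labels are fair signs independent of the contexts. The event then has probability at most $|\Phi_n|e^{-Na^2/32}=o(1)$. Both bounds are uniform over $\Phi$. The algorithm's errors under the two densities thus sum to at least $1-o(1)$.

***Case 2: all remaining $\gamma>\gamma^*$.*** Here $\gamma\le1$, and the last term in the definition of $\gamma_0$ is below $\beta\kappa$. This forces $\beta>2$ and $(1+\kappa)/(D+2)<\kappa/2$. Take $r=n^{-\vartheta}$ with $\vartheta$ slightly above $(1+\kappa)/(D+2)$, and put $\delta=\sigma^2/r^2$. For some $c>0$,

$$\delta\le n^{-c},\qquad nr^D\le n^{-c}\delta,\qquad Nr^{2\beta}\delta^2\ge n^c. \tag{7}$$

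We use perturbations that raise the true density at a chosen point but, apart from a lower-order term, can only lower the blurred density. Evidence in their favor must then come from the absence of data points, and (7) makes that evidence too weak.

*The prior.* Use one label. Fill a fixed cube, lying strictly inside the region where $f_0$ equals a constant $c_0$, with cubic cells $j$ of side $r$. Let $\chi_j\in[0,1]$ be a rescaled smooth cutoff. It is supported in the concentric cube of side $r/2$ and equals one on the concentric *core* of side $r/4$. For $u=(x,s)$, set

$$\mathbf e(u)=\big(\cos\tfrac{x_1}r,\ \sin\tfrac{x_1}r,\ 1\big),\qquad \mathbf e^-(u)=\big(\cos\tfrac{x_1}r,\ \sin\tfrac{x_1}r,\ -1+\tfrac\delta{10}\big).$$

Draw vectors $\mathbf a_j$ independently and uniformly from the unit ball of $\mathbb R^3$, and let

$$f_{\mathbf a}=f_0+r^\beta\sum_j\chi_j\,\mathbf a_j\cdot\mathbf e .$$

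Its mass is $Z=1+o(1)$, and $f_{\mathbf a}/Z$ satisfies Assumption 1.

*Oracle data pass a test.* For a decoded dataset, define

$$T=\sum_j\ \sum_{i:\,u_i\in\text{core }j}\mathbf a_j\cdot\mathbf e^-(u_i).$$

For $N$ exact records,

$$\mathbb E[T\mid\mathbf a]=\frac NZ\sum_j\int_{\text{core }j}(\mathbf a_j\cdot\mathbf e^-)(c_0+r^\beta\mathbf a_j\cdot\mathbf e)\,du .$$

We have $\mathbb E\mathbf a_j=0$, $\mathbb E\mathbf a_j\mathbf a_j^\top=I/5$ and $\mathbf e^-\cdot\mathbf e=\delta/10$. So the sum over $j$ has mean at least $2c_1r^\beta\delta$ for a constant $c_1>0$. Its variance is $O(r^D)=O(1/N)$. Also $\operatorname{Var}(T\mid\mathbf a)=O(N)$.

By (7) and Chebyshev's inequality, $T\ge\frac32c_1Nr^\beta\delta$ with probability $1-o(1)$. With probability $1-o(1)$, moreover, no core contains more than $\log n$ records and no record lies within $C_0n^{-Q}$ of the boundary of a core.

Say that a dataset *passes* if some decoding has at most $\log n$ records in each core and satisfies $T\ge c_1Nr^\beta\delta$. We have shown that oracle data pass with probability $1-o(1)$. This remains true if $\varphi$ depends on $\mathbf a$.

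*The posterior.* Condition the Gaussian noise on $|\xi|\le\log n$, which changes the data law by $o(1)$. Give the algorithm the blurred version of a Poisson process with intensity $2nf_{\mathbf a}$. With probability $1-o(1)$ this supplies the $n$ i.i.d. records it needs.

Since $\sigma\log n=o(r)$, the perturbation in a cell affects the blurred intensity only in that cell. Hence the $\mathbf a_j$ are independent under the posterior. Let a tilde denote blurring, and let $o_i$ be the observed points. The likelihood for cell $j$ is proportional to

$$\Lambda_j(\mathbf a)=\exp\Big(-2nr^\beta\mathbf a\cdot\!\int\chi_j\mathbf e\Big)\prod_{o_i\in\text{cell }j}\Big(c_0+r^\beta\mathbf a\cdot\widetilde{\chi_j\mathbf e}(o_i)\Big).$$

Integration by parts on the unit ball, where $1-|\mathbf a|^2$ vanishes at the boundary, gives

$$\mathbb E[\mathbf a_j\mid\text{data}]=\mathbb E\Big[\tfrac12(1-|\mathbf a_j|^2)\,\nabla\log\Lambda_j(\mathbf a_j)\ \Big|\ \text{data}\Big]. \tag{8}$$

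Fix any $u$, and let

$$\psi(u')=\chi_j(u')\,\mathbf e^-(u)\cdot\mathbf e(u')=\chi_j(u')\Big\{\cos\frac{x_1'-x_1}r-1+\frac\delta{10}\Big\}.$$

We claim that $\tilde\psi(o)\le\delta^{5/4}$ for every $o$. Over the range of the noise around $o$, the cutoff $\chi_j$ varies by $O(\sqrt\delta\log n)$. If $\chi_j(o)\le\delta^{1/4}$, the claim follows from $\psi\le\chi_j\delta/10$.

Otherwise $\chi_j=(1+o(1))\chi_j(o)$ on that range. For every phase $\alpha$,

$$\mathbb E[1-\cos(\alpha+\sqrt\delta\,\xi)]\ge1-|\mathbb Ee^{i\sqrt\delta\xi}|=(1/2+o(1))\delta .$$

So $\tilde\psi(o)\le\chi_j(o)\,\delta\,(1/10-1/2+o(1))<0$, and the claim holds.

With probability $1-o(1)$, every cell contains at most $\log n$ observed points. On this event, the derivative of $\log\Lambda_j$ in the direction $\mathbf e^-(u)$ is at most $Cr^\beta(\delta^{5/4}\log n+nr^D)$ throughout the unit ball. By (7) and (8),

$$\mathbb E[\mathbf a_j\mid\text{data}]\cdot\mathbf e^-(u)\le o(r^\beta\delta)\quad\text{uniformly in }j\text{ and }u. \tag{9}$$

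*No algorithm passes.* Condition on such data and on the algorithm's randomness, which fixes its output. Fix a decoding with core counts $N_j\le\log n$. Then $T$ is a sum of independent terms bounded by $2N_j$, and $\sum_jN_j^2\le N\log n$. By (9), its mean is at most $o(Nr^\beta\delta)$.

Hoeffding's inequality and a union bound show that the output passes with conditional probability at most

$$|\Phi_n|\exp(-c'Nr^{2\beta}\delta^2/\log n)=o(1).$$

The algorithm's worst-case error over the support of the prior therefore tends to one. $\square$

### A.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Condition on the training rows and blocks. Let $\hat w$ be the new unit's candidate context, which is independent of the thinned records. By Lemma 2, its law is within $o(1)$ in total variation of the law of $\varphi(x')$, where $x'$ is a random confounder.

Together with (6), this lets us couple the method's input with $N$ oracle records and an independent context $\varphi(x')$, so that the two agree with probability $1-o(1)$. Hence, with probability at least $1-\alpha-o(1)$, both $\hat w=\varphi(x')$ and $\mathcal R(x',\hat q)\le\xi_N$.

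W.o.p., $|\hat w-\varphi(x)|\le2\tau$, and so $|x-x'|\le2C_0\tau$. The result follows because $\mathcal R(\cdot,q)$ is $2L_\pi$-Lipschitz. $\square$

*Proof of Theorem 4.* For achievability, take $n=\lfloor B/(2k)\rfloor$ and $\rho=k/b$. W.o.p. at most $B$ entries are revealed. Assumption 3 holds with $\kappa=1/\beta$. When $\beta\le2$ or $\beta\ge D/2$, this equals $\kappa^*$, so $\gamma^*=1$. Theorem 1 gives the claim because $n\asymp B^{\beta/(\beta+1)}$.

For the converse, let $N=\lfloor B^\gamma\rfloor$. Use the Gaussian proxies and the two densities of Case 1, with

$$a=B^\varepsilon N^{-1/2},\qquad\omega=a^{-1/\beta},\qquad k_1=\lfloor\omega^2B^{-2\varepsilon}\rfloor .$$

Give the DM all $B$ records for free, blurred with variance $1/k_1$. As in Case 1, their laws under the two densities differ by less than every power of $1/B$. The same holds for their Kullback–Leibler divergence, since the likelihood ratio of a record lies in $[1-a,1+a]$.

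The first $k_1$ queries to a unit can be answered from its blurred record. At the next query, reveal its exact record. This happens for at most $B/k_1$ units.

Given a blurred record, the two conditional laws of the exact record have likelihood ratio $1+O(a)$, and hence divergence $O(a^2)$. By the chain rule, the divergence between the two transcripts is at most

$$O(a^2B/k_1)+o(1)=B^{1+O(\varepsilon)}N^{-1-1/\beta}+o(1).$$

This tends to zero when $\gamma>\beta/(\beta+1)$ and $\varepsilon$ is small. The test of Case 1, with $B$ in place of $n$, still separates the oracle samples. The worst-case error is therefore at least $1/2-o(1)$. $\square$
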